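\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Credit-Based Congestion Pricing with Fluctuating Values of Time:\\ How Accurately Can Equilibria Be Computed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under credit-based congestion pricing (CBCP), low-income users pay express lane tolls from a budget that must last several periods. If their values of time are constant, equilibria solve a convex program. If these values fluctuate by a relative amount $\delta$, Chiu, Jalota, and Pavone showed that the same program leaves users an incentive to deviate that is at most linear in $\delta$. We ask whether this first-order error belongs to the program or to the game, and answer the question on general acyclic networks for $\delta\le 1/2$. For convex latencies, we give a polynomial-time algorithm that multiplies their error bound by $\delta/2$. This quadratic rate is optimal: improving it by a sufficiently large absolute constant factor is PPAD-hard, even with two periods and affine latencies. For increasing latencies that need not be convex, the linear rate is optimal in the same sense. Finally, when error is measured relative to each group's own cost, and latencies are polynomials of degree at most $p$ with non-negative coefficients, the threshold between polynomial time and PPAD-hardness is $\Theta(\min\{\delta,p\delta^2\})$. Our algorithms take piecewise polynomial latencies as input and incur an additional additive tolerance, which can be exponentially small.
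\end{abstract}

\section{Introduction}\label{sec:intro}

Tolled express lanes sell a faster trip to those who can afford one, and several agencies now subsidize access for low-income drivers. Under \emph{discount-based} congestion pricing (DBCP), an eligible user pays a fraction of each toll. Under \emph{credit-based} congestion pricing (CBCP), she receives a budget that can be spent only on tolls. \citet{CJP} compare the two policies through the equilibria they induce. To carry out such a comparison on a given network, an agency must be able to compute those equilibria.

For discounts, a convex program does so whatever the users' values of time (VoTs) may be. Credits are different, because a user who is in more of a hurry on some days will save her budget for those days. The known convex program for CBCP does not contain the eligible users' VoTs, so it cannot reflect this behavior. It is exact when these VoTs are constant. When they fluctuate, \citet[Prop.~4.6]{CJP} show that its minimizers are approximate equilibria, with an error bound proportional to the fluctuation.

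That result bounds the error of one method. It leaves room for two very different possibilities: a better method might remove the error altogether, or every efficient method might suffer from it. We therefore ask:
\begin{quote}
\emph{If eligible users' VoTs fluctuate by a relative amount $\delta$, what is the smallest equilibrium error that a polynomial-time algorithm can guarantee?}
\end{quote}
In the model of \citet{CJP}, the answer lies between the two possibilities. It depends on convexity of the latency functions, which that model assumes but the linear bound does not use.

\paragraph{Contributions:}
We determine the answer up to absolute constant factors, on general acyclic networks with piecewise polynomial latencies and $\delta\le1/2$. The error of a flow is the \emph{regret} of its user groups, i.e., the cost they could save by replanning at the prevailing travel times. Our algorithms incur an extra additive tolerance $\eta$ and run in time polynomial in the input size and $\log(1/\eta)$. Below, ``optimal'' means that an improvement by a sufficiently large absolute constant factor is PPAD-hard.
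\begin{enumerate}
\item For convex latencies, the error bound of \citet{CJP} can be multiplied by $\delta/2$, however steep the latencies are (Thm.~\ref{thm:add}). Ineligible groups, and eligible groups with constant VoT, have regret at most $\eta$.
\item This quadratic rate is optimal for every fixed $\delta>0$, even with affine latencies, two periods, and at most two routes per group (Thm.~\ref{thm:hard}(a)).
\item Without convexity, the linear rate is optimal. More precisely, the optimal rate is $\min\{\delta,\kappa\delta^2\}$ for a steepness bound $\kappa\ge1$, where all convex latencies satisfy the bound with $\kappa=1$ (Prop.~\ref{prop:base}, Thms.~\ref{thm:add} and~\ref{thm:hard}(b)).
\item If regret is measured as a fraction of each group's best-response cost, and latencies are polynomials of degree at most $p$ with non-negative coefficients, the optimal rate is $\min\{\delta,p\delta^2\}$ (Thms.~\ref{thm:rel} and~\ref{thm:hard}(c)).
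\end{enumerate}

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:model} sets out the model and the error measures. Sec.~\ref{sec:alg} presents the algorithms and Sec.~\ref{sec:hard} the matching lower bounds. Sec.~\ref{sec:conc} concludes. Every proof that is sketched in the main text is given in full in the appendix.

\section{Related Work}\label{sec:related}

The CBCP model was introduced for a single highway segment by \citet{JLBP}. They gave a convex program for constant eligible VoTs and left computation with time-varying VoTs for future work. \citet{CJP} extended the program to acyclic networks and proved the linear error bound, which is the best guarantee we know of in the literature. Both programs descend from the potential of \citet{BMW} and its version for heterogeneous users \citep[see][]{CDR}. Our algorithms use a variational inequality in place of a potential.

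Our work is also related to multiclass traffic assignment, whose cost operators are generally not monotone \citep{MW}. For affine class-specific costs, \citet{MP} give a polynomial-time algorithm when the numbers of classes and nodes are fixed, and \citet{KW} prove PPAD-hardness in general. \citet{GHKMW} prove PPAD-hardness on parallel edges with non-separable travel times. These hardness results allow cost structures that CBCP excludes. In CBCP all users face the same separable latencies, and a user applies one VoT to the whole network within a period. Moreover, our question requires hardness at a specific error level when the game is arbitrarily close to one with a convex potential.

Methodologically, adding a monotone term to an operator is a classical form of regularization \citep{FP}. Our first regularizer is a piecewise affine relative of the entropy term in logit assignment \citep{Fisk}. We apply it to the flow that stays \emph{off} a lane, which is what allows convexity to replace a bound on slopes. We solve the resulting monotone problems by the ellipsoid method \citep{NOR,AFSZ}. Our lower bounds start from the \textsc{Pure-Circuit} problem of \citet{DFHM} and pass through a variant of the threshold games of \citet{PP}. The new part of the reduction is a chain of credit holders that transmits a signal in one direction only.

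\section{CBCP Policies and Approximate Equilibria}\label{sec:model}

We first recall the model of \citet{CJP} (Sec.~\ref{subsec:setup}), and then define the quantities in which our bounds are stated (Sec.~\ref{subsec:error}).

\subsection{Setup}\label{subsec:setup}

The network is a directed acyclic graph with edge set $E$. Each edge $e$ has an express lane ($k=1$) and a toll-free general-purpose (GP) lane ($k=2$). Both have the same continuous, non-negative, strictly increasing latency function $\ell_e$. We assume convexity only where we say so.

Users belong to finitely many groups $G=G^E\cup G^I$, eligible and ineligible. In each period $t\in[T]$, group $g$ sends demand $d^g>0$ from its origin to its destination and has VoT $v_t^g>0$. A route is a directed path of edges. Let $G_e$ be the set of groups with a route through $e$, and let $d_e:=\sum_{g\in G_e}d^g$. Edges with $G_e=\emptyset$ are discarded. We write $y^g_{e,k,t}$ for the flow of $g\in G_e$ on a lane, and $x_{e,k,t}:=\sum_{g\in G_e}y^g_{e,k,t}$ for the lane flow. By acyclicity, $y^g_{e,1,t}+y^g_{e,2,t}\le d^g$, so $x_{e,k,t}\le d_e$.

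A CBCP policy consists of tolls $\tau_{e,t}\ge0$ and budgets $B^g\ge0$ for $g\in G^E$. The feasible set $\Y^g$ consists of the non-negative flows that route $d^g$ in every period and, if $g\in G^E$, satisfy
\[
\sum_{t}\sum_{e}\tau_{e,t}\,y^g_{e,1,t}\le B^g .
\]
Let $\Y:=\prod_g\Y^g$. Eligible users pay with credits only, so the cost per unit of flow is
\[
c^g_{e,k,t}(y):=v_t^g\,\ell_e(x_{e,k,t})+\mathbf 1\{g\in G^I,\ k=1\}\,\tau_{e,t}.
\]

In computational statements, all data are rational and each $\ell_e$ is piecewise polynomial, given by its breakpoints and full coefficient lists. We fix a common Lipschitz constant $L>0$, of polynomial bit size, for the functions $\ell_e$ on $[0,d_e]$. At a breakpoint, a derivative means either one-sided derivative.

\subsection{Regret, Fluctuation, and Steepness}\label{subsec:error}

\begin{definition}[\textbf{Regret}]
For $y\in\Y$, the best-response cost and the regret of group $g$ are
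\[
V^g(y):=\min_{\tilde y^g\in\Y^g}\ip{c^g(y)}{\tilde y^g},\qquad
R^g(y):=\ip{c^g(y)}{y^g}-V^g(y).
\]
We call $y\in\Y$ an $\epsilon$-equilibrium if $R^g(y)\le\epsilon$ for all $g\in G$.
\end{definition}

This is the notion of \citet[Def.~4.5]{CJP}, and $\epsilon=0$ gives the CBCP equilibria. Users are non-atomic, so a deviation is always evaluated at the latencies of $y$.

For $g\in G^E$, define the central VoT, the relative fluctuation, and the cost scale by
\[
\bar v^g:=\frac{\max_t v^g_t+\min_t v^g_t}{2},\qquad
\delta_g:=\frac{\max_t v^g_t-\min_t v^g_t}{2\bar v^g},\qquad
M_g:=\bar v^g\,T\,d^g\!\!\sum_{e:\,g\in G_e}\!\!\ell_e(d_e).
\]
For $g\in G^I$, set $\delta_g:=M_g:=0$; ineligible VoTs may vary arbitrarily. Let $\delta:=\max_g\delta_g$ and $M:=\max_gM_g$. In this notation, the error bound of \citet[Prop.~4.6]{CJP} is
\begin{equation}\label{eq:lin}
\epsilon_{\rm lin}:=\Big(\max_{g\in G^E}\delta_g\bar v^g\Big)\Big(\max_{g\in G^E}M_g/\bar v^g\Big)\ \ge\ \max_g\delta_gM_g .
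\end{equation}

\begin{definition}[\textbf{Steepness and Elasticity}]
Let $\kappa,p\ge1$. The latencies have steepness at most $\kappa$ if
\[
\ell_e'(x)\,(d_e-x)\le\kappa\,\ell_e(d_e)\qquad\forall\,e\in E,\ x\in[0,d_e],
\]
and elasticity at most $p$ if $x\,\ell_e'(x)\le p\,\ell_e(x)$ for all such $e$ and $x$.
\end{definition}

Convex latencies have steepness at most $1$, since $\ell_e'(x)(d_e-x)\le\ell_e(d_e)-\ell_e(x)$. Polynomials of degree at most $p$ with non-negative coefficients have elasticity at most $p$. The standard Bureau of Public Roads (BPR) latencies are of this form with $p=4$.

\section{Equilibrium Computation with Second-Order Error}\label{sec:alg}

Our approach is to replace the users' costs by a nearby monotone operator (Sec.~\ref{subsec:reduce}). Ignoring the fluctuations achieves this with a change of order $\delta$. We show that one can instead keep the fluctuations and make a change of order $\delta^2$, in either the additive sense (Sec.~\ref{subsec:add}) or the relative sense (Sec.~\ref{subsec:rel}).

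\subsection{From Monotone Operators to Regret Bounds}\label{subsec:reduce}

Let $\rho_t^g:=v_t^g/\bar v^g-1$ for $g\in G^E$ and $\rho^g_t:=0$ for $g\in G^I$, so that $|\rho^g_t|\le\delta_g$. The \emph{normalized costs} are
\begin{equation}\label{eq:chat}
\hat c^g_{e,k,t}(y):=(1+\rho^g_t)\,\ell_e(x_{e,k,t})+\mathbf 1\{g\in G^I,\ k=1\}\,\tau_{e,t}/v^g_t .
\end{equation}
An operator $F$ on $\Y$ is \emph{monotone} if $\ip{F(y)-F(\tilde y)}{y-\tilde y}\ge0$ for all $y,\tilde y\in\Y$. We call $F$ \emph{tractable} if it is monotone, can be evaluated in polynomial time, and has norm and Lipschitz constant bounded by numbers of polynomial bit size.

We use the following known result. For a tractable $F$ on the rational polytope $\Y$ and a rational $\eta'>0$, one can compute $y\in\Y$ with
\begin{equation}\label{eq:vi}
\ip{F(y)}{y-\tilde y}\le\eta'\qquad\forall\,\tilde y\in\Y
\end{equation}
in time polynomial in the input size and $\log(1/\eta')$. This is \citet[Thm.~1.5]{AFSZ}, applied in the affine hull of $\Y$; the Minty condition required there holds for every continuous monotone operator. See also \citet{NOR}. In the rest of this section, $\eta>0$ is an input, and \emph{efficiently} means in time polynomial in the input size and $\log(1/\eta)$.

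\begin{lemma}\label{lem:transfer}
Let $F$ be tractable. One can efficiently compute $y\in\Y$ with the following properties.
\begin{enumerate}
\item[(i)] Suppose that $F^g=\hat c^g$ for $g\in G^I$, and that $\ip{F^g(y)-\hat c^g(y)}{\tilde y^g-y^g}\le A_g$ for all $g\in G^E$ and $\tilde y^g\in\Y^g$. Then $R^g(y)\le\eta$ for $g\in G^I$, and $R^g(y)\le\bar v^gA_g+\eta$ for $g\in G^E$.
\item[(ii)] Suppose that $\alpha_-\hat c\le F\le\alpha_+\hat c$ component-wise, where $\alpha_-\ge1/2$. Then $R^g(y)\le(\alpha_+/\alpha_--1)V^g(y)+\eta$ for all $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Solve \eqref{eq:vi} with $\eta':=\eta/(2T\max_{g,t}v_t^g)$. Divide the coordinates into blocks: one for each eligible group, and one for each ineligible group and period. The set $\Y$ is a product over blocks, so \eqref{eq:vi} holds on each block separately. On a block, $c$ equals $\hat c$ times a constant, namely $\bar v^g$ or $v_t^g$.

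In case (i), we obtain $\ip{\hat c(y)}{y-\tilde y}\le A_g+\eta'$ on an eligible block, and the same with $0$ in place of $A_g$ on an ineligible block. In case (ii), flows are non-negative, so $\alpha_-\ip{\hat c(y)}{y}\le\alpha_+\ip{\hat c(y)}{\tilde y}+\eta'$ on each block. In both cases, multiply by the block's constant and sum over the at most $T$ blocks of the group.
\end{proof}

The linear bound is the simplest instance of this lemma. We restate it group by group, with a proof, to record that it needs no convexity.

\begin{proposition}[\textbf{First-Order Error}; after \citealp{CJP}]\label{prop:base}
One can efficiently compute $y\in\Y$ such that, for every $g\in G$,
\[
R^g(y)\le\min\Big\{\delta_gM_g,\ \frac{2\delta}{1-\delta}V^g(y)\Big\}+\eta .
\]
\end{proposition}

\begin{proof}
Let $F$ be \eqref{eq:chat} with every $\rho_t^g$ replaced by $0$. It is the gradient of the convex objective of \citet[Prop.~4.4]{CJP}, and it is tractable. In each period, the total travel time of any flow in $\Y^g$ lies between $0$ and $d^g\sum_{e:\,g\in G_e}\ell_e(d_e)$. Hence Lemma~\ref{lem:transfer}(i) applies with $A_g=\delta_gM_g/\bar v^g$. Lemma~\ref{lem:transfer}(ii) applies with $\alpha_-=1/(1+\delta)$ and $\alpha_+=1/(1-\delta)$.
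\end{proof}

\subsection{Additive Error}\label{subsec:add}

\begin{theorem}[\textbf{Second-Order Additive Error}]\label{thm:add}
Given latencies of steepness at most $\kappa$, one can efficiently compute $y\in\Y$ such that
\[
R^g(y)\le\tfrac12\,\kappa\,\delta_g^2\,M_g+\eta\qquad\forall\,g\in G.
\]
In particular, for convex latencies, one can efficiently compute a $(\frac{\delta}{2}\epsilon_{\rm lin}+\eta)$-equilibrium.
\end{theorem}

To define the operator, let $J$ be the least positive integer with $2^{-J}Ld_e\le\ell_e(d_e)/3$ for all $e$. Let $\psi:[0,1]\to\mathbb R$ be the continuous function with $\psi(0)=0$, slope $2^j$ on $[1-2^{1-j},1-2^{-j}]$ for each $j\in[J]$, and slope $2^J$ on $[1-2^{-J},1]$. It is a piecewise affine substitute for $-\ln(1-s)$. Set
\begin{equation}\label{eq:Fadd}
F^g_{e,k,t}(y):=\hat c^g_{e,k,t}(y)+\frac{\kappa\,\delta_g^2}{3}\,\ell_e(d_e)\,\psi\!\left(\frac{y^g_{e,k,t}}{d^g}\right).
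\end{equation}
In words, a group with fluctuating VoT is given a slight aversion to placing all of its demand on one lane.

\begin{proof}[Proof Sketch]
Monotonicity of $\hat c$ can fail when users with different values of $\rho^g_t$ trade places on a lane. After completing a square, the violation is quadratic in the $\rho_t^g$ and proportional to $\ell_e'(x)$. By the steepness bound, $\ell_e'(x)$ is large only when little demand remains off the lane, and this is exactly where $\psi$ is steep. The added term therefore restores monotonicity. It creates little regret, because $(1-s)\psi(s)$ is bounded by a constant.
\end{proof}

The full proof is in App.~\ref{app:add}. The next example shows that the gain comes from computing a different flow, and could not be obtained by a sharper analysis of the old one.

\begin{example}
Take one edge with $\ell(x)=x$, two periods with toll $1$, and one eligible group with demand $1$, budget $1/2$, and VoTs $(1+\delta,1-\delta)$. Then $M=2$. In each flow below, the express flows of the two periods sum to $1/2$.

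The exact equilibrium has express flow $\frac14+\frac\delta4$ in period $1$. The convex program of \citet{CJP} returns $\frac14$, with regret $\delta/4=\delta M/8$. For \eqref{eq:Fadd} with $\kappa=L=1$ and $J=2$, the perceived advantage of the express lane at express flow $y\le1/2$ is $(1+\rho_t+\delta^2)(1-2y)$. Equating this across periods gives $\frac14+\frac{\delta}{4(1+\delta^2)}$, with regret at most $\delta^3/4$.
\end{example}

\subsection{Relative Error}\label{subsec:rel}

The scale $M_g$ counts every edge that a group could use, at its maximum load. On a large network it can far exceed the cost that the group actually incurs. The following guarantee does not involve $M_g$.

\begin{theorem}[\textbf{Second-Order Relative Error}]\label{thm:rel}
Given latencies of elasticity at most $p$, and $\delta\le1/2$, one can efficiently compute $y\in\Y$ such that $R^g(y)\le\theta\,V^g(y)+\eta$ for all $g\in G$, where
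\[
\theta:=\begin{cases}p\delta^2/(1-\frac32\delta),&p\delta\le1/2,\\[2pt] 2\delta/(1-\delta),&p\delta>1/2.\end{cases}
\]
In both cases, $\theta\le8\min\{\delta,p\delta^2\}$.
\end{theorem}

For instance, with BPR latencies and VoTs that fluctuate by $\pm10\%$, the guarantee is about $4.7\%$ on every acyclic network. Prop.~\ref{prop:base} gives about $22\%$.

For $p\delta\le1/2$ we use a different operator. Let $\gamma_e:=\ell_e(0)/(4L)$, and set
\begin{equation}\label{eq:Frel}
r_{e,k,t}:=\frac{\sum_{g\in G_e}\rho^g_t\,y^g_{e,k,t}}{x_{e,k,t}+\gamma_e},\qquad
F^g_{e,k,t}(y):=\hat c^g_{e,k,t}(y)+\frac p2\,\ell_e(x_{e,k,t})\Big(\rho^g_t\,r_{e,k,t}-\frac12r_{e,k,t}^2\Big),
\end{equation}
with $0/0:=0$. Up to the smoothing term $\gamma_e$, the quantity $r_{e,k,t}$ is the average relative urgency of the users on a lane.

\begin{proof}[Proof Sketch]
Since $|r_{e,k,t}|\le\delta$, the added term is at most a fraction $O(p\delta^2)$ of the cost. It resists changes in the composition of a lane with a strength proportional to $p\,\ell_e(x)/(x+\gamma_e)$, which the elasticity bound compares with $\ell_e'(x)$. Monotonicity then reduces to the non-negativity of a quadratic form in two variables.
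\end{proof}

The full proof is in App.~\ref{app:rel}.

\section{Optimality of the Error Rates}\label{sec:hard}

We state the lower bounds in Sec.~\ref{subsec:main}. All three follow from one construction (Sec.~\ref{subsec:constr}), whose analysis we outline in Sec.~\ref{subsec:sketch}.

\subsection{Main Result}\label{subsec:main}

\begin{theorem}[\textbf{Matching Lower Bounds}]\label{thm:hard}
There is an absolute constant $c_0>0$ such that, for every fixed rational $\delta\in(0,1/2]$, rational $\kappa\ge1$, and integer $p\ge1$, the following problems are PPAD-hard on instances with fluctuation $\delta$.
\begin{enumerate}
\item[(a)] Given affine latencies, compute a $c_0\delta^2M$-equilibrium.
\item[(b)] Given piecewise affine latencies of steepness at most $\kappa$, compute a $c_0\min\{\delta,\kappa\delta^2\}M$-equilibrium.
\item[(c)] Given polynomial latencies of degree at most $p$ with non-negative coefficients, compute $y\in\Y$ with $R^g(y)\le\theta V^g(y)+\eta$ for all $g$, where $\theta=\eta=c_0\min\{\delta,p\delta^2\}$.
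\end{enumerate}
This holds even if $T=2$, every group is eligible with $\bar v^g=1$, and every group has at most two routes.
\end{theorem}

In these instances $\epsilon_{\rm lin}=\delta M$. Thus, for convex latencies, the bound \eqref{eq:lin} can be multiplied by $\delta/2$ in polynomial time, but multiplying it by $c_0\delta$ is PPAD-hard. Part (b) with $\kappa=1/\delta$ shows that, without convexity, even multiplying it by $c_0$ is PPAD-hard.

\subsection{The Construction}\label{subsec:constr}

A \emph{threshold system} is a loopless directed graph with all in-degrees and out-degrees in $\{1,2\}$, together with a threshold $\chi_w\in\{\frac14,\frac12,\frac34\}$ for each vertex $w$. A solution assigns $z_w\in[0,1]$ to each vertex so that
\begin{equation}\label{eq:thr}
\sum_{u\to w}z_u\ge\chi_w+\tfrac18\ \Rightarrow\ z_w\le\tfrac18,
\qquad\quad
\sum_{u\to w}z_u\le\chi_w-\tfrac18\ \Rightarrow\ z_w\ge\tfrac78 .
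\end{equation}

\begin{lemma}[after \citealp{PP,DFHM}]\label{lem:thr}
Solving a threshold system is PPAD-hard.
\end{lemma}

App.~\ref{app:thr} derives this version from \textsc{Pure-Circuit}. Now fix a threshold system and set
\begin{equation}\label{eq:const}
m:=2^{-10},\qquad n:=2\lceil7/\delta\rceil,\qquad\xi:=\frac{m}{2n},\qquad\epsilon_0:=2^{-100}\delta .
\end{equation}
Let $\varphi$ be any latency function such that
\begin{equation}\label{eq:phi}
\varphi(1+\xi)-\varphi(1-\xi)\ge4 .
\end{equation}
The three parts of Thm.~\ref{thm:hard} differ only in the choice of $\varphi$.

\paragraph{Wires:}
For each arc $u\to w$, create edges $e_0,\dots,e_n$ and eligible groups $g_1,\dots,g_n$ of demand $1$. The latency is $mx$ on $e_0$, $\varphi(x)$ on the \emph{interior} edges $e_1,\dots,e_{n-1}$, and $x$ on $e_n$. Edge $e_i$ is tolled only in period $1$ if $i$ is even, and only in period $2$ if $i$ is odd. The toll is $1/(4m)$ on $e_0$ and $1$ on $e_1,\dots,e_n$.

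Group $g_i$ will travel on $e_{i-1}$ and $e_i$. Its VoT is $1+\delta$ in the period when $e_{i-1}$ is tolled, and $1-\delta$ in the period when $e_i$ is tolled. The budget of $g_1$ is $\frac1{8m}+\frac14$, and the other wire groups have budget $1$.

\paragraph{Selectors:}
For each vertex $w$, create an eligible \emph{selector} group with demand $m$, budget $0$, and VoT $1$. It has two routes, on nodes created for $w$. Its \emph{main route} consists, in any order, of the edges $e_n$ of the wires entering $w$ and the edges $e_0$ of the wires leaving $w$. Its \emph{bypass} is one untolled edge with latency $\frac34D_w+\frac18\chi_w+x$, where $D_w$ is the in-degree of $w$. Given a flow, let $z_w$ be the fraction of this group on its main route in period $1$.

\paragraph{Connectors:}
Give each interior edge two nodes of its own. Of the edges $e_{i-1}$ and $e_i$, one has an even index and the other an odd index. Join the head of the even edge to the tail of the odd edge by an untolled \emph{connector} with latency $x$. Group $g_i$ travels from the tail of the even edge to the head of the odd edge.

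\medskip
Every connector leads to an odd edge, whose head has no outgoing edge. So the network is acyclic, selectors cannot use connectors, and a route of $g_i$ contains exactly one connector. The two even neighbors of an odd edge lie in different components of the network without connectors, since at least one of them is interior. Also, no bypass is parallel to a single edge, since main routes have at least two edges. Hence $g_i$ has only its intended route. It follows that $d_e=2$ on interior edges, $d_e=1+m$ on $e_0$ and $e_n$, $d_e=1$ on connectors, and $d_e=m$ on bypasses. In particular,
\begin{equation}\label{eq:two}
\ell_e(d_e)\le2\quad\text{for every non-interior edge }e.
\end{equation}

\subsection{Proof Sketch of Thm.~\ref{thm:hard}}\label{subsec:sketch}

Fix $y\in\Y$ and a wire $u\to w$. Let $f_i$ and $h_i$ be the express flows of $g_i$ on $e_{i-1}$ and $e_i$, respectively, each in the period when that edge is tolled. Let $\pi_i$ be the \emph{time saved per credit} on $e_i$: the GP latency minus the express latency in the tolled period, divided by the toll. Set $N_i:=\max\{1,\pi_{i-1},\pi_i\}$.

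\begin{lemma}[\textbf{One-Way Transmission}]\label{lem:wire}
If $R^{g_i}(y)\le\epsilon_0N_i$ for all $i\in[n]$, then
\[
\Big|\,h_n-\Big(\frac14-\frac{z_u}{8}\Big)\Big|\le m .
\]
\end{lemma}

\begin{proof}[Proof Sketch]
By \eqref{eq:phi}, each interior express lane carries almost exactly one unit of flow. Each group $g_i$ with $i\ge2$ spends almost exactly one credit. Together, these facts keep $h_i$ almost constant along the wire.

A group that uses both of its tolled lanes must be nearly indifferent between them, so $(1+\delta)\pi_{i-1}\approx(1-\delta)\pi_i$. Over $n=\Theta(1/\delta)$ steps, this makes $\pi_0$ negligible, whatever the selector of $w$ does. Thus $g_1$ nearly equalizes the two lanes of $e_0$, which leaves it $\frac14-\frac{z_u}8$ credits for $e_1$. Each step contributes an error of $O(\epsilon_0)$, so a regret of a small multiple of $\delta$ can be tolerated.
\end{proof}

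By Lemma~\ref{lem:wire}, the GP latency of $e_n$ is close to $\frac34+\frac{z_u}8$. The selector of $w$ therefore compares $\sum_{u\to w}z_u$ with $\chi_w$, as \eqref{eq:thr} requires.

The construction explains both factors of $\delta$. One arises because the wire has length of order $1/\delta$, so each group's regret must be of order $\delta$. The other arises from \eqref{eq:phi}. A convex function that rises by $4$ over an interval of length $2\xi$ around $1$ reaches a height of order $1/\delta$ at $x=2$, which enlarges $M$. A non-convex function can level off, and then the second factor disappears. The full proofs are in App.~\ref{app:wire} and~\ref{app:hard}.

\subsection{Discussion and Future Research Directions}

Our results add a computational dimension to the comparison between credits and discounts. DBCP equilibria solve a convex program for all VoTs \citep[Prop.~4.3]{CJP}. For CBCP on general networks, every fixed fluctuation creates a positive error floor for efficient algorithms, unless all PPAD problems can be solved in polynomial time. With convex latencies, that floor is of second order.

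The results have limits. The proof gives $c_0=2^{-123}$, so the lower bounds identify rates and not error levels of practical size. The hard instances are not chain networks, and our lower bounds make no claim about chains. Finally, like the bound they improve, our guarantees concern incentives to deviate, and not the distance to an exact equilibrium. It would be useful to find the sharp constants, and to test first-order methods for \eqref{eq:Fadd} and \eqref{eq:Frel} on calibrated networks.

\section{Conclusion}\label{sec:conc}

We studied how accurately CBCP equilibria on acyclic networks can be computed when eligible users' VoTs fluctuate by $\delta\le1/2$. Up to absolute constants, the threshold between polynomial time and PPAD-hardness is $\min\{\delta,\kappa\delta^2\}M$ for additive error under steepness $\kappa$, and $\min\{\delta,p\delta^2\}$ for relative error under elasticity $p$. In the convex model of \citet{CJP}, the first-order error can thus be removed, while a second-order error remains in the worst case.

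\begin{thebibliography}{99}
\small
\bibitem[Anagnostides et~al.(2025)]{AFSZ}
I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

\bibitem[Beckmann et~al.(1956)]{BMW}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem[Chiu et~al.(2026)]{CJP}
C.-Y. Chiu, D.~Jalota, and M.~Pavone. Credit-based vs.\ discount-based congestion pricing: A comparison study. arXiv:2602.11077, 2026.

\bibitem[Cole et~al.(2003)]{CDR}
R.~Cole, Y.~Dodis, and T.~Roughgarden. Pricing network edges for heterogeneous selfish users. In \emph{STOC}, 2003.

\bibitem[Deligkas et~al.(2022)]{DFHM}
A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022. arXiv:2209.15149.

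\bibitem[Facchinei and Pang(2003)]{FP}
F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem[Fisk(1980)]{Fisk}
C.~Fisk. Some developments in equilibrium traffic assignment. \emph{Transportation Research Part B}, 14(3), 1980.

\bibitem[Griesbach et~al.(2025)]{GHKMW}
S.~M. Griesbach, T.~Harks, M.~Klimm, M.~Markl, and P.~Warode. Carbon pricing in traffic networks. arXiv:2508.09280, 2025.

\bibitem[Jalota et~al.(2022)]{JLBP}
D.~Jalota, J.~Lazarus, A.~Bayen, and M.~Pavone. Credit-based congestion pricing: Equilibrium properties and optimal scheme design. arXiv:2210.15907, 2022.

\bibitem[Klimm and Warode(2018)]{KW}
M.~Klimm and P.~Warode. Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. arXiv:1811.08354, 2018.

\bibitem[Marcotte and Wynter(2004)]{MW}
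P.~Marcotte and L.~Wynter. A new look at the multiclass network equilibrium problem. \emph{Transportation Science}, 38(3), 2004.

\bibitem[Meunier and Pradeau(2014)]{MP}
F.~Meunier and T.~Pradeau. Computing solutions of the multiclass network equilibrium problem with affine cost functions. arXiv:1412.6496, 2014.

\bibitem[Nemirovski et~al.(2010)]{NOR}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem[Papadimitriou and Peng(2021)]{PP}
C.~Papadimitriou and B.~Peng. Public goods games in directed networks. In \emph{EC}, 2021.
\end{thebibliography}

\appendix

\section{Proofs for Sec.~\ref{sec:alg}}

Both operators act separately on each triple $(e,k,t)$, so we check monotonicity for one triple and drop its indices, writing $\ell:=\ell_e$. Sums run over $g\in G_e$. Move at constant velocity along the segment between two feasible flows, and denote derivatives along it by dots. For a Lipschitz operator, it suffices to show that
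\[
Q:=\sum_g\dot y^g\dot F^g\ge0
\]
almost everywhere, since integrating $Q$ gives the monotonicity inequality. Let $\omega:=\sum_g\rho^gy^g$. By \eqref{eq:chat}, the contribution of $\hat c$ to $Q$ is
\begin{equation}\label{eq:Qc}
\ell'(x)\,\dot x\,(\dot x+\dot\omega).
\end{equation}

\subsection{Proof of Thm.~\ref{thm:add}}\label{app:add}

The definition of $\psi$ gives $1/\psi'(s)\le1-s+2^{-J}$ on $[0,1]$, and $\psi'(s)\le2/(1-s)$ on $[0,1)$. Integrating the second inequality yields
\begin{equation}\label{eq:psi}
0\le(1-s)\psi(s)\le2\max_{0<z\le1}z\ln(1/z)<\tfrac34 .
\end{equation}
The integer $J$ is polynomially bounded and $\psi'\le2^J$. Thus \eqref{eq:Fadd} meets the evaluation, norm, and Lipschitz requirements of tractability.

For monotonicity, let $s_g:=y^g/d^g$ and $S:=\sum_g\delta_g^2\,\psi'(s_g)(\dot y^g)^2/d^g$. By \eqref{eq:Qc} and $\dot x(\dot x+\dot\omega)\ge-\dot\omega^2/4$,
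\begin{equation}\label{eq:Qadd}
Q\ge-\tfrac14\,\ell'(x)\,\dot\omega^2+\tfrac13\,\kappa\,\ell(d_e)\,S .
\end{equation}
Since $|\rho^g|\le\delta_g$, the Cauchy--Schwarz inequality gives
\[
\dot\omega^2\le S\sum_g\frac{d^g}{\psi'(s_g)}\le S\sum_g\big(d^g-y^g+2^{-J}d^g\big)=S\big(d_e-x+2^{-J}d_e\big).
\]
By the steepness bound, the choice of $J$, and $\kappa\ge1$,
\[
\ell'(x)\big(d_e-x+2^{-J}d_e\big)\le\kappa\,\ell(d_e)+\tfrac13\ell(d_e)\le\tfrac43\,\kappa\,\ell(d_e).
\]
Substituting into \eqref{eq:Qadd} gives $Q\ge0$. Hence $F$ is tractable.

Now restore the indices. We have $F^g=\hat c^g$ for $g\in G^I$. For $g\in G^E$ and $\tilde y^g\in\Y^g$, the bound $\tilde y^g_{e,k,t}\le d^g$ and \eqref{eq:psi} give
\[
\psi\big(y^g_{e,k,t}/d^g\big)\big(\tilde y^g_{e,k,t}-y^g_{e,k,t}\big)\le\tfrac34\,d^g .
\]
Summing over the two lanes, the $T$ periods, and the edges,
\[
\ip{F^g(y)-\hat c^g(y)}{\tilde y^g-y^g}\le\frac{\kappa\delta_g^2}{3}\cdot2T\cdot\frac34\,d^g\!\!\sum_{e:\,g\in G_e}\!\!\ell_e(d_e)=\frac{\kappa\,\delta_g^2M_g}{2\bar v^g}.
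\]
Lemma~\ref{lem:transfer}(i) proves the first claim. The second follows from $\kappa=1$ and \eqref{eq:lin}. \qed

\subsection{Proof of Thm.~\ref{thm:rel}}\label{app:rel}

If $p\delta>1/2$, apply Prop.~\ref{prop:base}. In this case $\theta\le4\delta\le8\min\{\delta,p\delta^2\}$. Assume from now on that $p\delta\le1/2$, so that $\theta\le4p\delta^2=4\min\{\delta,p\delta^2\}$. Let $F$ be given by \eqref{eq:Frel}, and write $X:=x+\gamma_e$ and $\beta:=p/2$. Then $r=\omega/X$ satisfies $|r|\le\delta$. The choice of $\gamma_e$ gives
\begin{equation}\label{eq:X}
\ell(x)\le\ell(0)+Lx\le4LX,\qquad X\ell'(x)\le p\,\ell(x)+\tfrac14\ell(0)\le\tfrac54\,p\,\ell(x).
\end{equation}

Where $X>0$, we have $\partial r/\partial y^g=(\rho^g-r)/X$. The first bound in \eqref{eq:X} then shows that all partial derivatives of $F$ are $O(pL)$. We can have $X=0$ only if $x=0$ and $\ell(0)=0$, and $F$ is continuous there. So $F$ meets the evaluation, norm, and Lipschitz requirements of tractability.

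Along a segment, either all flows on the lane vanish identically, and $Q=0$, or $X>0$ in the interior. In the latter case let $\nu:=\dot\omega-r\dot x$, so that $\dot r=\nu/X$. Differentiating \eqref{eq:Frel} gives
\begin{align*}
Q&=\ell'(x)\,\dot x\Big[\dot x+\dot\omega+\beta\big(r\dot\omega-\tfrac12r^2\dot x\big)\Big]+\beta\,\ell(x)\,(\dot\omega-r\dot x)\,\dot r\\
&=\ell'(x)\Big[\big(1+r+\tfrac12\beta r^2\big)\dot x^2+(1+\beta r)\,\dot x\,\nu\Big]+\frac{\beta\,\ell(x)}{X}\,\nu^2 .
\end{align*}
By \eqref{eq:X}, $\beta\ell(x)/X\ge\frac25\ell'(x)$. Hence $Q\ge0$ provided that
\begin{equation}\label{eq:disc}
(1+\beta r)^2\le\tfrac85\big(1+r+\tfrac12\beta r^2\big).
\end{equation}
We have $|\beta r|\le1/4$ and $\beta\ge1/2$. If $r\ge0$, the left side of \eqref{eq:disc} is at most $25/16<8/5$. If $r<0$, it is at most $(1+r/2)^2\le1+r+\frac12\beta r^2$. So \eqref{eq:disc} holds, and $F$ is tractable.

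Finally, $-\frac32\delta^2\le\rho^gr-\frac12r^2\le\frac12\delta^2$ and $\ell(x)\le\hat c^g/(1-\delta)$. Therefore $\alpha_-\hat c\le F\le\alpha_+\hat c$ with
\[
\alpha_-=1-\frac{3p\delta^2}{4(1-\delta)}\ge\frac58,\qquad\alpha_+=1+\frac{p\delta^2}{4(1-\delta)} .
\]
Since $\frac34p\delta^2\le\frac12\delta$, we get $\alpha_+/\alpha_--1=p\delta^2/(1-\delta-\frac34p\delta^2)\le\theta$. Lemma~\ref{lem:transfer}(ii) completes the proof. \qed

\section{Proofs for Sec.~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:thr}}\label{app:thr}

An instance of \textsc{Pure-Circuit} is a set of nodes and gates, where each gate involves distinct nodes and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to the following rules.
\begin{itemize}
\item A NOT gate whose input is $0$ or $1$ outputs the opposite value.
\item A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
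\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
This problem is PPAD-complete, even when each node is the input of exactly one gate \citep[Cor.~2.3]{DFHM}.

Take the nodes as vertices. For a NOT or NOR gate, add arcs from the inputs to the output, and give the output threshold $1/2$. For a PURIFY gate with input $u$ and outputs $w,w'$, add a vertex $\bar u$ and arcs $u\to\bar u$, $\bar u\to w$, and $\bar u\to w'$. Set $\chi_{\bar u}=1/2$, $\chi_w=1/4$, and $\chi_{w'}=3/4$. The result is a threshold system.

Given a solution, read $z\le1/8$ as $0$, $z\ge7/8$ as $1$, and anything else as $\bot$. At a vertex with threshold $1/2$, the input sum is at most $1/4$ if all inputs are $0$, and at least $7/8$ if some input is $1$. So \eqref{eq:thr} enforces the NOT and NOR rules, and makes $\bar u$ the negation of $u$ when $u$ is $0$ or $1$. If $z_{\bar u}\le1/8$, both $w$ and $w'$ are $1$. If $z_{\bar u}\ge7/8$, both are $0$. In every case, either $z_{\bar u}\ge1/2$ and $w$ is $0$, or $z_{\bar u}<1/2$ and $w'$ is $1$. Thus the PURIFY rule holds too. \qed

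\subsection{Proof of Lemma~\ref{lem:wire}}\label{app:wire}

Let $h^\star:=\frac14-\frac{z_u}8\in[\frac18,\frac14]$, $q:=\frac{1-\delta}{1+\delta}$, and $b:=2^{-67}$. For $\delta\le1/2$, we have $14\le n\delta\le15$ and $2\delta\le\ln(1/q)\le3\delta$. With \eqref{eq:const}, these give
\begin{equation}\label{eq:num}
q\ge\tfrac13,\qquad2^{-65}\le q^n\le2^{-40},\qquad n\xi=\tfrac m2,\qquad2\epsilon_0/b=2^{-32}\delta\le\xi .
\end{equation}

\paragraph{Flow identities:}
Let $\sigma_i\ge0$ be the unspent budget of $g_i$. Thus $f_i+h_i+\sigma_i=1$ for $i\ge2$. For $0<i<n$, write the express flow on $e_i$ in its tolled period as $h_i+f_{i+1}=1-s_i$. Then $\pi_i=\varphi(1+s_i)-\varphi(1-s_i)$. Since $\varphi$ is strictly increasing and satisfies \eqref{eq:phi},
\begin{equation}\label{eq:s}
\pi_i\le3\ \Rightarrow\ s_i\le\xi,\qquad\quad\pi_i>0\ \Rightarrow\ s_i>0\qquad(0<i<n).
\end{equation}
Eliminating $f_i$ gives
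\begin{equation}\label{eq:rec}
h_{i-1}=h_i+\sigma_i-s_{i-1}\qquad(2\le i\le n).
\end{equation}
Since $n$ is even, both $e_0$ and $e_n$ are tolled in period $1$. Selectors have no credits, so they use only the GP lanes of these edges in that period. Therefore
\begin{equation}\label{eq:ends}
\pi_0=4m^2(1+mz_u-2f_1)\le1,\qquad\pi_n=1+mz_w-2h_n\le2 .
\end{equation}
The budget identity of $g_1$ is $\frac{f_1}{4m}+h_1+\sigma_1=\frac1{8m}+\frac14$. By \eqref{eq:ends} and $32m^3=2^{-25}$, it can be rewritten as
\begin{equation}\label{eq:first}
h_1+\sigma_1=h^\star+2^{25}\pi_0 .
\end{equation}

\paragraph{Deviations:}
Group $g_i$ can move the $h_i$ credits that it spends on $e_i$ to $e_{i-1}$. This is feasible because $f_i+h_i\le1$ for $i\ge2$, and $f_1+4mh_1\le\frac12+m$. For $i\ge2$, it can also move its $f_i$ credits from $e_{i-1}$ to $e_i$, or spend its $\sigma_i$ unused credits on either edge. No deviation gains more than $\epsilon_0N_i$, so
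\begin{align}
h_i\big[(1+\delta)\pi_{i-1}-(1-\delta)\pi_i\big]&\le\epsilon_0N_i&&(1\le i\le n),\label{eq:d1}\\
f_i\big[(1-\delta)\pi_i-(1+\delta)\pi_{i-1}\big]&\le\epsilon_0N_i&&(2\le i\le n),\label{eq:d2}\\
\sigma_i\max\{(1+\delta)\pi_{i-1},\,(1-\delta)\pi_i\}&\le\epsilon_0N_i&&(2\le i\le n).\label{eq:d3}
\end{align}
We derive a contradiction in each of the two cases in which the lemma fails.

\paragraph{Case 1: $h_n>h^\star+m$.}
We show by downward induction on $i=n,\dots,1$ that
\begin{equation}\label{eq:ind1}
\pi_i\le3,\qquad h_i\ge h_n-(n-i)\xi .
\end{equation}
For $i=n$, this follows from \eqref{eq:ends}. Suppose it holds for some $i\ge1$. Then $h_i>h^\star+\frac m2>\frac18$, so \eqref{eq:d1} gives
\[
(1+\delta)\pi_{i-1}\le(1-\delta)\pi_i+8\epsilon_0N_i .
\]
If $\pi_{i-1}>3$, then $N_i=\pi_{i-1}$, and $8\epsilon_0\le\delta$ would give $\pi_{i-1}\le(1-\delta)\pi_i\le3$. Hence $\pi_{i-1}\le3$ and $N_i\le3$, and so
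\begin{equation}\label{eq:contract}
\pi_{i-1}\le q\,\pi_i+24\epsilon_0 .
\end{equation}
If $i\ge2$, then \eqref{eq:s} and \eqref{eq:rec} give $h_{i-1}\ge h_i-\xi$. This proves \eqref{eq:ind1}, and with it \eqref{eq:contract}, for all $i\in[n]$.

Iterating \eqref{eq:contract} yields $\pi_0\le2q^n+24n\epsilon_0<2^{-38}$. By \eqref{eq:first}, $h_1<h^\star+2^{-13}<h^\star+\frac m2$. This contradicts \eqref{eq:ind1} for $i=1$.

\paragraph{Case 2: $h_n<h^\star-m$.}
Let $\tilde q:=q(1-3\xi)$. By \eqref{eq:num} and Bernoulli's inequality, $\frac12\tilde q^{\,n}\ge2^{-66}(1-\frac32m)\ge b$. We show by downward induction on $i=n,\dots,1$ that
\begin{equation}\label{eq:ind2}
\pi_i\ge\tfrac12\,\tilde q^{\,n-i},\qquad h_i\le h_n+(n-i)\xi .
\end{equation}
For $i=n$, this follows from \eqref{eq:ends} and $h_n<\frac14$. Suppose it holds for some $i\ge2$. Then $\pi_i\ge b$ and $h_i<\frac14$. Let $P:=\max\{\pi_{i-1},\pi_i\}$. Since $P\ge b$, we have $N_i\le P/b$. By \eqref{eq:d3}, $\sigma_iP/2\le\epsilon_0P/b$, so
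\[
\sigma_i\le2\epsilon_0/b\le\xi,\qquad f_i=1-h_i-\sigma_i\ge\tfrac12 .
\]
If $\pi_{i-1}<\pi_i$, then $N_i\le\pi_i/b$, and \eqref{eq:d2} gives
\[
\pi_{i-1}\ge(q-2\epsilon_0/b)\,\pi_i\ge(q-\xi)\,\pi_i\ge\tilde q\,\pi_i .
\]
If $\pi_{i-1}\ge\pi_i$, the bound $\pi_{i-1}\ge\tilde q\,\pi_i$ is immediate. In particular $\pi_{i-1}>0$, so \eqref{eq:s} and \eqref{eq:rec} give $h_{i-1}\le h_i+\sigma_i\le h_i+\xi$. This proves \eqref{eq:ind2}.

For $i=1$, we obtain $\pi_1\ge b$ and $h_1<h^\star-\frac m2$. We claim that $g_1$ can spend $m/2$ further credits on $e_1$ at no loss elsewhere. If $\sigma_1\ge m/2$, it uses unspent credits. Otherwise, \eqref{eq:first} gives $\pi_0<0$, and then \eqref{eq:ends} gives $f_1>1/2$. In that case it withdraws $m/2$ credits from $e_0$, where the express lane is the slower one. Either way,
\[
R^{g_1}(y)\ge\tfrac m2(1-\delta)\pi_1\ge\tfrac m4\,\pi_1 .
\]
But $\pi_0\le1$ and $\pi_1\ge b$ imply $R^{g_1}(y)\le\epsilon_0N_1\le(\epsilon_0/b)\,\pi_1<\frac m4\pi_1$, a contradiction. \qed

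\subsection{Proof of Thm.~\ref{thm:hard}}\label{app:hard}

The construction has polynomial size, fluctuation exactly $\delta$, and the properties listed at the end of the theorem. Call $y\in\Y$ \emph{accurate} if every wire group $g_i$ has regret at most $\epsilon_0N_i$ and every selector has regret at most $\epsilon_0$. We show that accurate flows solve the threshold system, and then that the flows requested in (a)--(c) are accurate. Lemma~\ref{lem:thr} then gives the theorem.

\paragraph{Accurate flows satisfy \eqref{eq:thr}:}
Consider the selector of $w$ in period $1$. On the edge $e_n$ of a wire $u\to w$, it experiences latency $1-h_n+mz_w$. By Lemma~\ref{lem:wire}, this differs from $\frac34+\frac{z_u}8$ by an amount in $[-m,2m]$. On the edge $e_0$ of an outgoing wire, it experiences latency in $[0,2m]$. There are at most two edges of each kind. The latency of either bypass lane exceeds $\frac34D_w+\frac18\chi_w$ by an amount in $[0,m]$. Hence the latency of the main route minus that of either bypass lane is within $8m=\frac1{128}$ of
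\[
\frac18\Big(\sum_{u\to w}z_u-\chi_w\Big).
\]
Under the first premise of \eqref{eq:thr}, the main route is therefore slower by at least $\frac1{128}$. Under the second, the bypass is slower by at least $\frac1{128}$. Switching between them costs no credits, so the selector's flow on the slower route is at most $128\epsilon_0\le m/8$. This is \eqref{eq:thr}.

\paragraph{Choice of $\varphi$:}
Let $K:=2/\xi=4n/m<2^{16}/\delta$. For the three parts, take
\[
\text{(a) }\ \varphi(x)=Kx,\qquad
\text{(b) }\ \varphi(x)=\frac{2K}{\kappa}x+2K\min\{\max\{x-1,0\},\xi\},\qquad
\text{(c) }\ \varphi(x)=\frac Kp\,x^p .
\]
Each satisfies \eqref{eq:phi}, because $2K\xi=4$ and $(1+\xi)^p-(1-\xi)^p\ge2p\xi$.

In (b), $\varphi(2)=4K/\kappa+4$. On the piece $[1,1+\xi]$, we have $\varphi'(x)(2-x)\le4K\le\kappa\varphi(2)$. On the other two pieces, $\varphi'(x)(2-x)\le4K/\kappa\le\varphi(2)$. So $\varphi$ has steepness at most $\kappa$. All other latencies are affine with non-negative coefficients, so each instance belongs to the required class.

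Let $a:=1$, $\kappa$, and $p$ in parts (a), (b), and (c), respectively. Set
\[
c_0:=2^{-123},\qquad\theta:=c_0\,\delta\min\{1,a\delta\},\qquad H:=4K/a+6 .
\]
Since $H\le2^{19}\max\{1,1/(a\delta)\}$, we have
\begin{equation}\label{eq:H}
16\,\theta H\le\epsilon_0 .
\end{equation}

\paragraph{Parts (a) and (b):}
Here $\varphi(2)\le H$, so by \eqref{eq:two}, $\ell_e(d_e)\le H$ on every edge. A wire group has three edges, so $M_g\le6H$. A selector has at most five edges, none interior, so $M_g\le20m$. Thus $\theta M\le6\theta H\le\epsilon_0$, and every $\theta M$-equilibrium is accurate.

\paragraph{Part (c):}
Here $\varphi(1)\le H$. Group $g_i$ can take the GP lane whenever an edge is tolled, and the faster lane otherwise. On an interior edge $e_j$, the faster lane carries at most one unit of flow, so its latency is at most $H$. The GP latency in the tolled period is therefore at most $H+\max\{\pi_j,0\}$. On other edges, \eqref{eq:two} bounds all latencies by $H$. The group has three edges, two periods, and VoT at most $3/2$, so
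\[
V^{g_i}(y)+1\le\tfrac32(6H+2N_i)+1\le16HN_i .
\]
A selector can take its bypass in both periods, so $V^g(y)+1\le4m+1\le16H$. By \eqref{eq:H}, every $y\in\Y$ with $R^g(y)\le\theta V^g(y)+\theta$ for all $g$ is accurate. \qed

\end{document}
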